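# Testing for observation dependence and for the number of regimes in mixture autoregressions without a model for the switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a series that switches between finitely many Gaussian autoregressions of known order, with parameters in a compact set. We test two hypotheses without modelling the switching probabilities: that the regimes follow some exogenous process, and that there are at most $M$ of them. Both tests control their level at every sample size, without stationarity. The first is consistent against every stationary ergodic process whose law lies outside its null hypothesis. We prove that these alternatives include all stationary two-regime models whose mixing weights are nonconstant functions of finitely many lags. The same holds for any number of regimes whose natural parameters contain no parallelogram, and this condition is exact when the regimes share stable autoregressive coefficients. The second test detects $M+1$ regimes at mutual distance of order $T^{-1/(8M)}$, provided each is used for a positive share of the sample while the series stays bounded. No test attains a faster rate, even when the mixing weights are known to be constant.

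## 1 Introduction

Regime switching models differ mainly in what moves the regime. In mixture and Markov switching models the regime is exogenous, whereas in threshold and logistic mixture models it responds to the observed series. A user of these models wants to know how many regimes there are and whether the observations influence them. The usual answers to both questions presuppose a parametric form for the switching probabilities.

Tests against Markov switching include those of Cho and White (2007), Carrasco, Hu, and Ploberger (2014), Dufour and Luger (2017), and Qu and Zhuo (2021). Kasahara and Shimotsu (2018) test $M$ against $M+1$ Markov regimes. Our starting point is Meitz and Saikkonen (2017), who derive the null distribution of the likelihood ratio statistic for one regime against two with observation-dependent mixing weights, and leave larger numbers of regimes open. Their null hypothesis is linearity, so a rejection does not by itself show that the switching depends on the observations.

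That dependence can be tested as a parameter restriction in the models of Diebold, Lee, and Weinbach (1994), Filardo (1994), and Chang, Choi, and Park (2017). The conclusion then rests on the assumed regime dynamics. When exogenous regimes are persistent, past observations reveal past regimes and therefore predict the next one. Neglected persistence can thus look like feedback.

In this paper the switching mechanism is left unspecified under both null hypotheses. We obtain three results.

1. We give a test of observation dependence that is valid in finite samples for every exogenous regime process. It is consistent against every stationary ergodic process that has no exogenous representation with the permitted regimes (Theorems 1 and 2). Against a logistic mixture with two fixed, regularly used regimes, it detects slopes of order $T^{-1/2}$ (Theorem 5).
2. We show when exogenous switching can imitate stationary switching that depends on finitely many lags. With two regimes it never can. With more, it can only if the natural parameters contain a parallelogram, and for common stable autoregressive coefficients every parallelogram yields an example (Theorem 3).
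3. We test the number of regimes under arbitrary mixing weights, and find the minimax separation rate for regularly used regimes. Ignorance of the mechanism does not affect this rate (Theorem 4).

We are not aware of earlier tests with these properties, but several ingredients are borrowed. The statistic is a minimized version of the kernel discrepancy of Gretton et al. (2012). Eliminating unknown weights through orthogonal test functions is the functional differencing of Bonhomme (2012). A related device identifies arbitrarily switched systems in Vidal et al. (2003) and Hojjatinia, Lagoa, and Dabbene (2018). Spreij (2001) asks when a hidden Markov chain on a finite alphabet is itself Markov, a question related to Theorem 3.

For Theorem 4 we use the sign-change method of Kalai, Moitra, and Valiant (2010), recently applied by Zhang and Zhang (2026), and a clustering argument in the spirit of Heinrich and Kahn (2018). For independent data, Gassiat and Naulet (2026) study the order of location mixtures. The preprints arXiv:2612.46005 and arXiv:2612.49006 give inverse bounds and sharp moment matching for location-scale mixtures. Our auxiliary Lemmas B.1, B.2, and B.5 are close to this literature, and we prove them in the forms we need.

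Section 2 describes the models, Section 3 presents the tests and their properties, and Section 4 concludes. All proofs are in Appendices A–C.

Throughout, $\|\cdot\|$ applied to a vector is the Euclidean norm, and applied to a polynomial it is the norm of the coefficient vector. The letters $c$ and $C$ denote positive constants that depend only on the quantities fixed in the statement concerned.

## 2 Mixture autoregressive models

### 2.1 General formulation

We observe $y_{1-p},\dots,y_T$, where $p\ge1$. Put $\mathbf y_{t-1}=(y_{t-1},\dots,y_{t-p})$ and $x_t=(1,\mathbf y_{t-1})$, and let $\mathcal F_t$ be generated by the observations up to time $t$. A *regime* is a pair $\theta=(\phi,v)$, and $f_\theta(\cdot\mid\mathbf y_{t-1})$ is the $N(\phi'x_t,v)$ density. Given a set $R=\{\theta_1,\dots,\theta_J\}$ of distinct regimes, the model is

$$y_t=\phi_{s_t}'x_t+v_{s_t}^{1/2}\varepsilon_t,\qquad t\ge1.\tag{1}$$

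The label $s_t$ is unobserved, and $\varepsilon_t\sim N(0,1)$ is independent of $(s_t,\mathcal F_{t-1})$. The conditional density of $y_t$ is therefore

$$\sum_{j=1}^J\alpha_{jt}f_{\theta_j}(y_t\mid\mathbf y_{t-1}),\qquad \alpha_{jt}=P(s_t=j\mid\mathcal F_{t-1}).\tag{2}$$

The mixing weights $\alpha_{jt}$ and the law of $\mathbf y_0$ are unrestricted. This covers threshold rules, structural breaks, and Markov switching with constant or time-varying transition probabilities. It excludes contemporaneous dependence between $s_t$ and $\varepsilon_t$, as in Kim, Piger, and Startz (2008).

The following assumption is maintained throughout.

**Assumption 1.** All regimes belong to $\Theta=[-\kappa,\kappa]^{p+1}\times[1/\kappa,\kappa]$, where $\kappa>1$ is known.

In particular, regimes may have unit or explosive roots.

We call a stationary two-sided process a *finite-lag model* if its conditional density given its whole past has the form (2) with weight vector $\alpha(y_{t-1},\dots,y_{t-q})$. Here $q$ is finite and $\alpha$ is any measurable map into the simplex. Such a process is ergodic, because its transition density is everywhere positive.

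### 2.2 Two particular examples

**LMAR Example.** The logistic model of Wong and Li (2001) has two regimes and

$$\alpha_{1t}=\{1+\exp(-a_0-b'\mathbf y_{t-1})\}^{-1}.\tag{3}$$

The weights are constant exactly when $b=0$.

**GMAR Example.** In the Gaussian mixture autoregression of Kalliovirta, Meitz, and Saikkonen (2015), each regime is stable. The weight $\alpha_{jt}$ is proportional to $w_j\mathsf n_j(\mathbf y_{t-1})$, where $w_j>0$ and $\mathsf n_j$ is the stationary density of $p$ consecutive values under regime $j$. The model has a stationary version. Its weights are constant exactly when all the $\mathsf n_j$ coincide.

## 3 Test procedure

### 3.1 The null hypotheses and the test statistic

We consider two hypotheses about the law of the observed process.

- $H_M$: it has the form (2) with at most $M$ regimes.
- $H_M^{\mathrm{ex}}$: it can be generated by (1) with at most $M$ regimes and with i.i.d. $\varepsilon_1,\varepsilon_2,\dots$ independent of $(\mathbf y_0,s_1,s_2,\dots)$.

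Under $H_M^{\mathrm{ex}}$ the regime process may have long memory, be nonstationary, or be deterministic.

Under $H_M$ the next observation is a mixture over regimes. Under $H_M^{\mathrm{ex}}$ the next $n$ observations are, in addition, a mixture over regime paths. We measure how far the data are from these two descriptions.

Let $z_t^n=(\mathbf y_{t-1},y_t,\dots,y_{t+n-1})$. For a path $\sigma\in R^n$, let $F_\sigma(\cdot\mid\mathbf y)$ be the Gaussian density of $n$ observations generated along $\sigma$ from the initial value $\mathbf y$, and put

$$K_\sigma g(\mathbf y)=\int_{\mathbb R^n}g(\mathbf y,u)F_\sigma(u\mid\mathbf y)\,du .$$

Let $\mathcal H_n$ be the reproducing kernel Hilbert space of $\mathsf k(z,z')=e^{-\|z-z'\|}$ on $\mathbb R^{p+n}$. It is the Sobolev space of order $(p+n+1)/2$ (Wendland, 2005, Ch. 10), so it contains all Schwartz functions. Define

$$D_{T,n}(R)=\min_{a}\ \sup_{\|g\|_{\mathcal H_n}\le1}\ \Bigl|\frac1T\sum_{t=1}^{T-n+1}\Bigl[g(z_t^n)-\sum_{\sigma\in R^n}a_{t\sigma}K_\sigma g(\mathbf y_{t-1})\Bigr]\Bigr|,\tag{4}$$

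where a separate probability vector $(a_{t\sigma})_\sigma$ is chosen for each $t$. The supremum is a Hilbert norm, so $D_{T,n}(R)^2$ is the value of a convex quadratic program whose coefficients are Gaussian integrals.

Fix a level $\gamma\in(0,1)$. For $1\le N\le T$, set

$$W_T(M,N)=\min_{R\subset\Theta,\ 1\le|R|\le M}\ \max_{n\le N}\frac{T^{1/2}D_{T,n}(R)}{\varrho_n},\qquad \varrho_n=2\Bigl\{n\log\frac{2n^2(n+1)}\gamma\Bigr\}^{1/2}.$$

We reject $H_M$ when $W_T(M,1)>1$. We reject $H_M^{\mathrm{ex}}$ when $W_T(M,N_T)>1$, where $N_T\le T$ is any sequence tending to infinity.

**Theorem 1.** *For all $T$, $M$, and $N\le T$, we have $P(W_T(M,1)>1)\le\gamma$ under $H_M$, and $P(W_T(M,N)>1)\le\gamma$ under $H_M^{\mathrm{ex}}$.*

Since (4) fits new weights at every date, the substantive question is whether any power remains.

### 3.2 Detecting observation dependence

**Theorem 2.** *Let $y_t$ be any stationary ergodic process whose law does not satisfy $H_M^{\mathrm{ex}}$. Then $\liminf_T T^{-1/2}W_T(M,N_T)>0$ almost surely.*

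Thus the test detects every stationary ergodic process that any valid test could detect. It remains to determine whether an observation-dependent model can have the same law as an exogenous one.

Let $\eta_j=(\phi_j/v_j,\,1/v_j)$ be the natural parameter of regime $j$. We say that $R$ *contains a parallelogram* if

$$\eta_i+\eta_j=\eta_k+\eta_l$$

for two different unordered pairs $\{i,j\}$ and $\{k,l\}$. An index may be repeated within a pair, so three equally spaced points count as a parallelogram. Two regimes never contain one. For larger $J$, the exceptional configurations form a closed set of measure zero.

**Theorem 3.**

*(i) Suppose the regimes of a finite-lag model contain no parallelogram. If its law satisfies $H_M^{\mathrm{ex}}$ for some $M$, then its mixing weights are constant almost everywhere.*

*(ii) Suppose the regimes in $R$ share the same stable autoregressive coefficients and contain a parallelogram. Then some finite-lag model with regimes in $R$ and nonconstant mixing weights satisfies $H^{\mathrm{ex}}_{|R|}$.*

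By Theorems 2 and 3(i), the test is consistent, for every $M$, against every two-regime finite-lag model with nonconstant weights. The weights need not be smooth, and the lags on which they depend need not be known.

For an instance of part (ii), let $\zeta_t\in\{-1,1\}$ be an exogenous stationary Markov chain with transition probabilities proportional to $e^{\zeta_{t-1}\zeta_t}$, and let $y_t=\zeta_{t-1}+\zeta_t+\varepsilon_t$. The filtered probability of $\zeta_t$ is proportional to $e^{\zeta_ty_t}$. The series is therefore also a three-regime mixture whose weights depend on the preceding observation alone. No sample can separate the two interpretations.

### 3.3 Detecting additional regimes

A regime that is never used cannot be detected. Fix $\epsilon,L>0$, and call regime $j$ *active* in the sample if

$$T^{-1}\sum_{t=1}^T\alpha_{jt}\mathbf 1(\|\mathbf y_{t-1}\|\le L)\ge\epsilon .$$

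This condition takes the place of stationarity and mixing assumptions.

Let $Z_T$ be the supremum in (4) for $n=1$, evaluated at the true regimes and weights. By (A.1) below, $Z_T=O_p(T^{-1/2})$ uniformly over all models (2).

**Lemma 1.** *Fix $\bar M$, $\epsilon$, $L$, and $\rho>0$. With probability tending to one, uniformly over models (2) with $|R|\le\bar M$, the following holds. For every nonempty $R'\subset\Theta$ with $|R'|\le\bar M$ and every active $\theta\in R\setminus R'$,*

$$D_{T,1}(R')+Z_T\ \ge\ c\prod_{\theta'\in(R\cup R')\setminus\{\theta\}}\|\theta-\theta'\|^2 .$$

*If exactly one of these $\theta'$ lies within distance $\rho$ of $\theta$, the product may be replaced by $\|\theta-\theta'\|$.*

The difficulty of the test depends on how many regimes are close together. Fix $\bar M>M$, $\rho>0$, and $1\le r\le M$. Let $\mathcal R_r(\delta)$ consist of the sets $R\subset\Theta$ such that:

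- $M<|R|\le\bar M$, and all pairwise distances are at least $\delta$;
- $R$ splits into clusters of at most $r+1$ regimes, with different clusters at least $\rho$ apart.

When $|R|=M+1$ and $r=M$, the second condition is no restriction.

**Theorem 4.** *Fix $M,\bar M,r,\rho,\epsilon,L,\gamma$, and $\beta\in(0,1)$.*

*(i) There is a $C$ such that, for large $T$, every model (2) with $R\in\mathcal R_r(CT^{-1/(8r)})$ satisfies*

$$P\bigl(W_T(M,1)\le1\text{ and all regimes are active}\bigr)\le\beta .$$

*(ii) Let $\rho\le1/(2M)$, and let $\epsilon$ be small enough given $M$, $p$, and $L$. There is a $c$ such that, for large $T$, some i.i.d. mixture with $M+1$ regimes and $R\in\mathcal R_r(cT^{-1/(8r)})$ has the following two properties. All its regimes are active with probability tending to one. Every test of level $\gamma$ under i.i.d. mixtures with $M$ regimes has power at most $\gamma+\beta$ against it.*

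The minimax separation rate is therefore $T^{-1/(8r)}$. The test attains it without knowing $r$, $\rho$, $\epsilon$, $L$, or $\bar M$. For $r=1$ this is the rate $T^{-1/8}$ found by Kasahara and Shimotsu (2018) for Markov switching. In the worst case it is $T^{-1/(8M)}$.

### 3.4 Examples (continued)

**LMAR Example.** Theorems 2 and 3 give consistency against every stationary LMAR model with distinct regimes and $b\ne0$. Small slopes are detected at the parametric rate.

**Theorem 5.** *Fix distinct $\theta_1,\theta_2\in\Theta$, and fix $a_0,\epsilon,L,\gamma,\beta$. There are constants $c,C$ such that, for large $T$, every model (3) with $CT^{-1/2}\le\|b\|\le c$ satisfies*

$$P\bigl(W_T(2,N_T)\le1\text{ and both regimes are active}\bigr)\le\beta .$$

*If $\sup_tEy_t^2<\infty$ when $b=0$, then no level $\gamma$ test of $H_2^{\mathrm{ex}}$ has limiting power above $\gamma$ against slopes $b=o(T^{-1/2})$ with the same initial law.*

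**GMAR Example.** Exogeneity is rejected with probability tending to one for every stationary GMAR model whose regimes contain no parallelogram and whose densities $\mathsf n_j$ are not all equal. Theorem 4(i) applies to any number of regimes and allows unequal intercepts. Meitz and Saikkonen (2017) left both cases open. Our results provide a test for them, though not the limit law of the likelihood ratio statistic.

## 4 Conclusions

For Gaussian autoregressive regimes, both the number of regimes and their exogeneity can be tested without specifying how the switching occurs. In stationary finite-lag models, observation dependence is detectable unless the natural parameters contain a parallelogram.

The critical values come from a concentration inequality and are conservative. We have not studied numerical performance, and the number of paths in (4) grows exponentially with the block length. Gaussian innovations and the autoregressive order are part of both null hypotheses. Theorem 2 also covers stationary ergodic models whose transition probabilities depend on both past regimes and past observations, but we have not classified which of those have exogenous representations.

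## Appendix

We repeatedly use the following standard fact.

**(I)** If real polynomials $P_i$ have pairwise nonconstant differences, then the functions $e^{P_i}$ are linearly independent over the polynomials.

To see this, restrict a supposed relation to a generic line. One term then dominates all the others at infinity.

## A Details for the general results

**Proof of Theorem 1.** Pinelis (1994, Theorem 3.5) shows that martingale differences $d_1,\dots,d_m$ in a separable Hilbert space, with norms at most $B$, satisfy

$$P\Bigl(\bigl\|\textstyle\sum_i d_i\bigr\|\ge u\Bigr)\le2e^{-u^2/(2mB^2)}.$$

Let $y_t$ be adapted to a filtration $\mathcal G_t$, and put

$$d_t=\mathsf k(z_t^n,\cdot)-E[\mathsf k(z_t^n,\cdot)\mid\mathcal G_{t-1}].$$

Since $\|\mathsf k(z,\cdot)-\mathsf k(z',\cdot)\|_{\mathcal H_n}^2\le2$, we have $\|d_t\|_{\mathcal H_n}\le\sqrt2$. The terms in each residue class of $t$ modulo $n$ are martingale differences. Apply the inequality to each class. The class sizes $m_i$ satisfy $\sum_i m_i^{1/2}\le(nT)^{1/2}$, so

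$$P\Bigl(\Bigl\|T^{-1}\sum_{t=1}^{T-n+1}d_t\Bigr\|_{\mathcal H_n}>2(nx/T)^{1/2}\Bigr)\le2ne^{-x},\qquad x>0.\tag{A.1}$$

Under $H_M$, take $n=1$, $\mathcal G_t=\mathcal F_t$, and the true weights in (4). Under $H_M^{\mathrm{ex}}$, let $\mathcal G_t$ be generated by $\mathcal F_t$ and the entire regime sequence, and let $a_t$ put mass one on the realized path.

In both cases the norm in (A.1) bounds $D_{T,n}(R)$ at the true $R$. Hence

$$P\bigl(T^{1/2}D_{T,n}(R)>\varrho_n\bigr)\le\frac{\gamma}{n(n+1)},$$

and these bounds sum to at most $\gamma$. ∎

**Proof of Theorem 2.** Fix a realization for which the empirical law of $z_t^n$ converges weakly to the law of $z_1^n$ for every $n$. Almost all realizations have this property. It suffices to show that $H_M^{\mathrm{ex}}$ holds if

$$\liminf_T\ \min_{|R|\le M}D_{T,n}(R)=0\quad\text{for every }n.$$

Fix $n$ and a subsequence along which the minimum tends to zero. List the minimizing regimes, with repetitions if necessary, as a vector in $\Theta^M$. Index paths by $\{1,\dots,M\}^n$.

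With the minimizing weights, define the measures

$$\nu_{\sigma,T}=T^{-1}\sum_ta_{t\sigma}\delta_{\mathbf y_{t-1}}.$$

Their sum converges weakly to the law of $\mathbf y_0$, so they are tight. Along a further subsequence the regime vector converges to some $\boldsymbol\theta^n$, and each $\nu_{\sigma,T}$ converges weakly to some $\nu_\sigma$.

For smooth compactly supported $g$, the function $K_\sigma g$ is jointly continuous in the regimes and $\mathbf y$, and vanishes for $\mathbf y$ outside a fixed compact set. Passing to the limit in (4) gives

$$Eg(z_1^n)=\sum_\sigma\int K_\sigma g\,d\nu_\sigma .$$

Thus $(\nu_\sigma)$ is a law for $(\mathbf y_0,s_1,\dots,s_n)$ which, with regimes $\boldsymbol\theta^n$ and independent innovations, reproduces the law of $z_1^n$.

Extend this law by setting $s_t=1$ for $t>n$. The resulting laws on $\mathbb R^p\times\{1,\dots,M\}^{\mathbb N}$ are tight, since their first marginal is fixed. Choose a subsequence of $n$ along which they and $\boldsymbol\theta^n$ converge. In (1), each $y_t$ is a continuous function of the regime parameters, initial value, labels, and innovations. The limit therefore reproduces every finite-dimensional law of the process, so $H_M^{\mathrm{ex}}$ holds. ∎

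**Proof of Theorem 3(i).** We may assume $q\ge p$. Pad the coefficient vectors with zeros and move the time origin forward by $q-p$. This preserves exogeneity and the absence of parallelograms, so we may take $q=p$.

Suppose that an exogenous representation exists and that $\alpha$ is not almost everywhere constant. We show that, given $\mathbf y_0$, only finitely many regime sequences are possible, and then that this contradicts stationarity.

*Step 1: preliminaries.* Every finite block of observations has a positive density. For almost every $\mathbf y$, distinct regimes give distinct normal densities, which are linearly independent by (I). Compare the conditional densities of $y_t$ in the two representations, after merging any repeated regimes. The exogenous representation then almost surely uses only regimes in $R$, and

$$P(s_t=j\mid\mathcal F_{t-1})=\alpha_j(\mathbf y_{t-1})\quad\text{a.s.}\tag{A.2}$$

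In Steps 1–3 we fix $\mathbf y_0$ outside a null set, so that (A.2) holds conditionally on $\mathbf y_0$. Let $\pi$ be the conditional law of $(s_1,s_2,\dots)$. Note that

$$\partial_{y_\tau}\log f_{\theta_j}(y_\tau\mid\mathbf y_{\tau-1})=\eta_j'(x_\tau,-y_\tau).$$

There is no parallelogram. After excluding finitely many proper affine subspaces of values of $\mathbf y_0$, we therefore have

$$(\eta_i+\eta_j-\eta_k-\eta_l)'(x_\tau,-y_\tau)\not\equiv0\quad\text{as a function of }y_1,\dots,y_\tau\tag{A.3}$$

for all $\tau\ge1$ and $\{i,j\}\ne\{k,l\}$. Taking $j=l$ covers the differences $\eta_i-\eta_k$.

Introduce indeterminates $X_\tau=(X_{1\tau},\dots,X_{J\tau})$. To *evaluate* a polynomial in them means to substitute $X_{j\tau}=f_{\theta_j}(y_\tau\mid\mathbf y_{\tau-1})$.

Fix a finite set of dates, and consider the monomials of degree two in $X_\tau$ for each of these dates. If two such monomials differ, differentiate their evaluated log ratio with respect to $y_\tau$ at the last date where they differ. By (A.3) the result is not identically zero. By (I), *these evaluated monomials are linearly independent over the polynomials in $y$*. The same holds for degree one.

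*Step 2: the dates fall into at most $p$ independent groups.* For a finite set $I$ of dates, put

$$\Pi_I=\sum_\sigma\pi(s_\tau=\sigma_\tau\text{ for }\tau\in I)\,X^\sigma,\qquad X^\sigma=\prod_{\tau\in I}X_{\sigma_\tau\tau},$$

and write $\Pi_n$ when $I=\{1,\dots,n\}$.

The polynomial $\Pi_n$ is homogeneous of degree one in each $X_\tau$. Its irreducible factors over $\mathbb R$ are also homogeneous in each $X_\tau$, so they involve disjoint sets of dates. Call these sets the *groups* of $\Pi_n$. Setting the variables outside a group $I$ equal to one shows that its factor is proportional to $\Pi_I$. Hence $\Pi_n=\prod_I\Pi_I$.

For $t>p$, let $I_t$ be the group of $\Pi_t$ that contains $t$, and write

$$\Pi_{I_t}=\sum_jA_jX_{jt},\qquad B=\sum_jA_j .$$

The $A_j$ have nonnegative coefficients and, by irreducibility, no common factor. In Bayes' rule the other groups cancel, so (A.2) becomes

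$$\alpha_j(\mathbf y_{t-1})=A_j/B\quad\text{after evaluation.}\tag{A.4}$$

The case $t=p+1$ shows that $\alpha$ has a real analytic version. With this version, (A.4) holds everywhere for all $t>p$.

Since $\alpha$ is not constant, each $I_t$ contains a date before $t$. Since $\Pi_{I_t}$ is irreducible, $I_t$ lies inside one group of $\Pi_n$ for every $n\ge t$. No group can therefore begin after date $p$, and $\Pi_n$ has at most $p$ groups.

Moreover, a group of $\Pi_n$ that ends at $t>p$ equals $I_t$, because its polynomial is irreducible and divides $\Pi_t$.

*Step 3: each group supports boundedly many paths.* Fix $t>p$ and $1\le i<t-p$. For a path $\sigma$ on $I_t\setminus\{t\}$, let $\ell_\sigma(y)$ be the derivative of the evaluated $\log X^\sigma$ with respect to $y_i$. It is a polynomial. Let $\dot A_j$ and $\dot B$ be obtained from $A_j$ and $B$ by multiplying each monomial $X^\sigma$ by $\ell_\sigma(y)$.

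The left side of (A.4) does not depend on $y_i$, so

$$A_j\dot B=B\dot A_j$$

after evaluation. By Step 1 this is an identity in the indeterminates $X$ for every fixed $y$.

The $A_j$ have no common factor, so $B$ divides $\dot B$. Comparing degrees, $\dot B$ is a scalar multiple of $B$. Consequently $\ell_\sigma\equiv\ell_{\sigma'}$ whenever $X^\sigma$ and $X^{\sigma'}$ both occur in $B$.

Suppose two distinct such paths agreed at all dates from $t-p$ onwards. Take $i$ to be the last date where they differ. Then $\ell_\sigma-\ell_{\sigma'}\not\equiv0$ by (A.3), a contradiction.

Thus $B$ has at most $J^p$ monomials, and $\Pi_{I_t}$ has at most $J^{p+1}$. A group that ends by date $p$ obeys the same bound. By Step 2, $(s_1,\dots,s_n)$ takes at most $J^{p(p+1)}$ values under $\pi$, whatever $n$ is.

*Step 4: the contradiction.* Now let $\mathbf y_0$ be random, and let $\bar f=\sum_j\alpha_jf_{\theta_j}$. The product

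$$\prod_{t=1}^n\frac{f_{\theta_{s_t}}(y_t\mid\mathbf y_{t-1})}{\bar f(y_t\mid\mathbf y_{t-1})}$$

is the posterior probability of the realized path divided by its probability under $\pi$. Its expected logarithm is therefore at most the conditional entropy of the path given $\mathbf y_0$. By (A.2), stationarity, and Step 3,

$$n\,E\sum_j\alpha_j(\mathbf y_0)\,\mathrm{KL}\bigl(f_{\theta_j}(\cdot\mid\mathbf y_0)\,\big\|\,\bar f(\cdot\mid\mathbf y_0)\bigr)\le p(p+1)\log J$$

for all $n$, where KL denotes Kullback–Leibler divergence.

The expectation must be zero. Hence, almost everywhere, $f_{\theta_j}=\bar f$ whenever $\alpha_j>0$, so $\alpha$ is almost everywhere a vertex of the simplex. Being continuous, it is constant, contrary to our supposition. ∎

**Proof of Theorem 3(ii).** The two pairs in a parallelogram are disjoint, and at least one of them consists of two different regimes. We can therefore label the regimes so that

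$$\eta_{00}+\eta_{11}=\eta_{01}+\eta_{10},$$

with regime $00$ different from the other three.

Let $e_t$ be $y_t$ minus the common autoregressive part. The four regime densities are functions $f_{ij}(e_t)$, and the relation says that $f_{00}f_{11}/(f_{01}f_{10})$ is constant. Hence

$$f_{ij}(e)=k_{ij}\,f_{i0}(e)\,V(e)^j,\qquad V=f_{01}/f_{00},$$

with positive constants $k_{ij}$ and nonconstant $V$.

Let $\zeta_t\in\{0,1\}$ be a stationary Markov chain, independent of the innovations, with transition probabilities $P_{ij}=h_i/k_{ij}$, where $h_i$ normalizes row $i$. Use regime $(\zeta_{t-1},\zeta_t)$ at time $t$, and let $y_t$ be the stationary causal solution of (1). Its law satisfies $H^{\mathrm{ex}}_{|R|}$.

The pasts of $y_t$ and $e_t$ generate the same $\sigma$-algebra, and

$$P(\zeta_t=j\mid e_t,e_{t-1},\dots)\ \propto\ \sum_iP(\zeta_{t-1}=i\mid e_{t-1},\dots)\,h_if_{i0}(e_t)V(e_t)^j\ \propto\ V(e_t)^j .$$

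The mixing weights at time $t+1$ thus depend only on $e_t$, which is a function of $p+1$ observations. The weight of regime $00$ is $P_{00}/\{1+V(e_t)\}$, which is not constant. ∎

## B Details for the number of regimes

For $\omega=(\mu,v)\in\mathbb R^2$, put

$$e_\omega(\lambda)=\exp(\mu\lambda+v\lambda^2/2),\qquad |\omega|_*=(\mu^2+|v|)^{1/2}.$$

For a power series $F=\sum_lF_l\lambda^l$, put $\|F\|_N=\max_{l\le N}|F_l|$. Multiplication by $e_\omega$, with $\omega$ in a bounded set, changes $\|F\|_N$ by a factor bounded above and below. Also, $e_{(\tau\mu,\tau^2v)}(\lambda)=e_\omega(\tau\lambda)$.

**Lemma B.1.** *Let $F=\sum_{i=1}^mP_ie_{\omega_i}$, with distinct $\omega_i$ and polynomials $P_i$ not all zero. Let $k_i\ge1$ be integers with sum $k$.*

*(a) If $\deg P_i\le2k_i-2$ for all $i$, then $\|F\|_{2k-2}>0$.*

*(b) If $\deg P_i\le2k_i-1$ for all $i$, then $\|F\|_{2k-1}>0$.*

*Proof.* After multiplying by a common $e_{(0,v)}$ and reordering, we may assume $v_1\ge\dots\ge v_m>0$. Let $\varphi_i$ be the $N(\mu_i,v_i)$ density. Then $F$ is the moment generating function of

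$$G=\sum_iP_i(-\partial_y)\varphi_i,$$

and $G\ne0$ by (I).

If $G$ has $S$ sign changes, some polynomial $Q$ of degree $S$ satisfies $QG\ge0$ and $\int QG>0$. Then $\|F\|_S>0$. It is thus enough to prove

$$S\le\deg P_1+2\sum_{i\ge2}k_i,\tag{B.1}$$

where the zero polynomial is given degree zero. We use the fact that convolving a bounded function with a Gaussian density does not increase its number of sign changes (Karlin, 1968, Chs. 1 and 5).

For small $h>0$ let $\nabla_hg(y)=\{g(y-h)-g(y)\}/h$, and put

$$g_i=P_i(\nabla_h)\,h^{-1}\mathbf 1_{[\mu_i,\mu_i+h)} .$$

This is a step function with at most $\deg P_i+1$ steps, supported in $U_i=[\mu_i,\mu_i+2k_ih)$. Start from the zero function. For $i=1,\dots,m$, replace the current function on $U_i$ by $g_i$, and then convolve with $N(0,v_i-v_{i+1})$, where $v_{m+1}=0$.

The first replacement creates at most $\deg P_1$ sign changes. A later replacement inserts at most $2k_i$ consecutive signs. If the nearest nonzero signs on the two sides agree, the number of added changes is even and at most $2k_i+1$. Otherwise it is at most $2k_i$. In either case at most $2k_i$ changes are added, so the final function obeys the bound in (B.1).

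The part deleted on $U_i$ is bounded uniformly in $h$. Indeed, each earlier step function either has been smoothed by a fixed Gaussian or is supported away from $U_i$. The deleted parts therefore have $L^1$ norm $O(h)$, and the final function converges pointwise to $G$ as $h\to0$. Pointwise limits cannot gain sign changes, which proves (B.1). ∎

**Lemma B.2.** *Fix $k$ and a bounded set $\Omega\subset\mathbb R^2$. Let $F=\sum_{j=1}^ka_je_{\omega_j}$, with real $a_j$ and $\omega_j\in\Omega$.*

*(a) For each fixed $N$, $\|F\|_N\le C\|F\|_{2k-2}$.*

*(b) $\|F\|_{2k-2}\ge c|a_1|\prod_{j\ge2}|\omega_j-\omega_1|_*^2$.*

*(c) Fix $\rho>0$. If $k\ge2$ and $\|\omega_j-\omega_1\|\ge\rho$ for $j\ge3$, then $\|F\|_{2k-2}\ge c|a_1|\,\|\omega_2-\omega_1\|$.*

*Proof.* We prove (a) and (b) by induction on $k$, for all bounded $\Omega$. The case $k=1$ is clear. Let $k\ge2$ and $N\ge2k-2$.

Consider a sequence of such functions in which each $\omega_j$ converges, with at least two different limits. Collect the terms with limit $\bar\omega_i$ into $F^{(i)}$, and let $k_i<k$ be their number. We claim that, along the sequence,

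$$\max_i\|F^{(i)}\|_N=O(\|F\|_{2k-2}).\tag{B.2}$$

If not, pass to a subsequence and rescale so that the left side is one and $\|F\|_{2k-2}\to0$. Write

$$F^{(i)}(\lambda)=e_{\bar\omega_i}(\lambda)\,G(\tau\lambda),$$

where $\tau\to0$ and the $k_i$ points of $G$ satisfy $|\omega|_*\le1$. The coefficients $\tau^lG_l$, $l\le N$, are bounded. For $2k_i-2<l\le N$, part (a) for $k_i$ terms gives

$$\tau^l|G_l|\le C\tau\max_{m\le2k_i-2}\tau^m|G_m|\to0 .$$

Along a further subsequence, $F^{(i)}$ therefore converges modulo $\lambda^{N+1}$ to $P_ie_{\bar\omega_i}$, where $\deg P_i\le2k_i-2$ and the $P_i$ are not all zero. The sum of these limits vanishes through order $2k-2$. This contradicts Lemma B.1(a) and proves (B.2).

Parts (a) and (b) are trivial if all the points coincide. Otherwise translate so that $\omega_1=0$, and write $F(\lambda)=G(\tau\lambda)$ with $\tau=\max_j|\omega_j|_*\le C$. Then

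$$\|F\|_{2k-2}\ge c\,\tau^{2k-2}\|G\|_{2k-2},\qquad |F_l|\le C\tau^{2k-2}\|G\|_N\quad(2k-2<l\le N).$$

The product in (b) also scales by $\tau^{2k-2}$, so it suffices to treat $\tau=1$.

In that case any sequence of counterexamples has a subsequence whose points converge to at least two limits. Then (B.2) gives (a). It also gives (b), by the induction hypothesis applied to the $F^{(i)}$ that contains $\omega_1$, because the remaining factors of the product are bounded.

For (c), take a sequence of counterexamples with convergent points. Only $\omega_2$ can share the limit of $\omega_1$. By (B.2), it suffices to treat the one or two terms with that limit. One term is immediate. For two terms, translate and rescale to $1-ae_\omega$. Its first three coefficients are $1-a$, $-a\mu$, and $-a(\mu^2+v)/2$. Separating the cases $|1-a|\ge1/2$ and $|1-a|<1/2$ gives $\|1-ae_\omega\|_2\ge c\|\omega\|$. ∎

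**Lemma B.3.** *Let $\mathcal Q$ be a set of continuous functions on $\{\|\mathbf y\|\le L\}$ that is compact in the supremum norm. Suppose each member is nonzero almost everywhere.*

*(a) $\sup_{Q\in\mathcal Q}\mathrm{Leb}\{|Q|\le u\}\to0$ as $u\downarrow0$.*

*(b) For each $\epsilon>0$ there is a $u>0$ such that, with probability tending to one uniformly over models (2),*

$$\sup_{Q\in\mathcal Q}\#\{t\le T:\|\mathbf y_{t-1}\|\le L,\ |Q(\mathbf y_{t-1})|\le u\}\le\epsilon T/2 .$$

*Proof.* If $Q_m\to Q$ and $u_m\to0$, then $\{|Q_m|\le u_m\}\subset\{|Q|\le o(1)\}$, whose measure tends to zero. Compactness gives (a).

For $t>p$, the density of $\mathbf y_{t-1}$ given $\mathcal F_{t-p-1}$ is at most $\kappa^{p/2}$. By (a) we can choose $u$ so that the event

$$\{\|\mathbf y_{t-1}\|\le L,\ |Q(\mathbf y_{t-1})|\le2u\}$$

has conditional probability at most $\epsilon/4$ for every $Q\in\mathcal Q$. The indicators of these events, centered by their conditional probabilities, are uncorrelated at lags of $p$ or more. By Chebyshev's inequality, more than $\epsilon T/2$ of the events occur with probability $O(1/T)$. A union bound over a finite $u$-net of $\mathcal Q$ proves (b). ∎

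The lemma applies in particular to the polynomials of bounded degree and unit norm.

**Lemma B.4.** *Fix $k\ge2$, $L$, and $\rho$. Let $\theta_1,\dots,\theta_k\in\Theta$ be distinct, and let $\Delta=\prod_{j\ge2}\|\theta_j-\theta_1\|^2$. If $\|\theta_j-\theta_1\|\ge\rho$ for $j\ge3$, we may instead take $\Delta=\|\theta_2-\theta_1\|$. There are a function $g$ with $\|g\|_{\mathcal H_1}\le C$ and a polynomial $Q$ of unit norm and degree at most $C$ such that*

$$K_{\theta_j}g\equiv0\ \ (j\ge2),\qquad K_{\theta_1}g(\mathbf y)\ge c\,\Delta\,|Q(\mathbf y)|\,\mathbf 1(\|\mathbf y\|\le L).$$

*Proof.* Completing the square gives

$$e^{-y^2/2}f_\theta(y\mid\mathbf y)=w_\theta(\mathbf y)f_{\tilde\theta}(y\mid\mathbf y),\qquad\tilde\theta=\theta/(1+v).$$

Here $w$ is positive and jointly continuous, and $\theta\mapsto\tilde\theta$ is bi-Lipschitz on $\Theta$.

Let $\omega_j(\mathbf y)$ consist of the mean and variance of $f_{\tilde\theta_j}(\cdot\mid\mathbf y)$. Let $m_j(\mathbf y)$ be the vector of Taylor coefficients of $e_{\omega_j(\mathbf y)}$ of orders $0,\dots,2k-2$. These vectors are polynomial in $\mathbf y$. By Lemma B.1(a) they are linearly independent for almost every $\mathbf y$.

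With $V=[m_2,\dots,m_k]$, define the polynomial vector

$$\psi=\det(V'V)\,m_1-V\,\mathrm{adj}(V'V)\,V'm_1,\tag{B.3}$$

and rescale it to have unit coefficient norm. Almost everywhere it is a positive multiple of the residual from projecting $m_1$ on $m_2,\dots,m_k$. Hence $\psi'm_j\equiv0$ for $j\ge2$. The polynomial $Q_0=\psi'm_1$ is nonnegative, and almost everywhere

$$Q_0(\mathbf y)=\|\psi(\mathbf y)\|\ \mathrm{dist}\bigl(m_1(\mathbf y),\ \mathrm{span}\{m_j(\mathbf y):j\ge2\}\bigr).$$

Apply Lemma B.3(a) to the largest component of $\psi$, and to the nonzero differences between the mean functions of $\tilde\theta_j$ and $\tilde\theta_1$. This gives a point $\mathbf y^*$ in the unit ball at which the last display holds, $\|\psi(\mathbf y^*)\|\ge c$, and

$$\|\omega_j(\mathbf y^*)-\omega_1(\mathbf y^*)\|\ge c\|\theta_j-\theta_1\|\quad\text{for all }j.$$

On bounded sets $|\omega|_*\ge c\|\omega\|$. Lemma B.2(b) or (c) thus gives $Q_0(\mathbf y^*)\ge c\Delta$, and so $\|Q_0\|\ge c\Delta$.

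Take $Q=Q_0/\|Q_0\|$ and

$$g(\mathbf y,y)=e^{-(\|\mathbf y\|^2+y^2)/2}\sum_{l=0}^{2k-2}\psi_l(\mathbf y)\frac{y^l}{l!}.$$

Then $K_{\theta_j}g=e^{-\|\mathbf y\|^2/2}w_{\theta_j}\,\psi'm_j$, which has the required properties. The function $g$ lies in a bounded subset of a fixed finite-dimensional space of Schwartz functions, so $\|g\|_{\mathcal H_1}\le C$. ∎

**Proof of Lemma 1.** Apply Lemma B.4 to $R\cup R'$, with $\theta$ listed first, and let $\alpha_t$ be the weight of $\theta$. Since $K_{\theta'}g\equiv0$ for all $\theta'\in R'$, the fitted weights drop out of (4). All true regimes other than $\theta$ drop out as well. Therefore

$$C\,D_{T,1}(R')\ \ge\ T^{-1}\sum_tg(z_t^1)\ \ge\ T^{-1}\sum_t\alpha_tK_\theta g(\mathbf y_{t-1})-CZ_T .$$

The event in Lemma B.3(b) does not depend on $R'$. On that event, activity of $\theta$ makes the last average at least $c\Delta u\epsilon/2$. ∎

**Proof of Theorem 4(i).** Let $R\in\mathcal R_r(\delta)$ with $\delta\le\min(\rho,1)$, and let $|R'|\le M$. The open $\rho/2$-neighborhoods of the clusters are disjoint. Since $|R'|<|R|$, some cluster with $k\le r+1$ members has at most $k-1$ points of $R'$ in its neighborhood.

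The open $\delta/2$-balls around these $k$ members are disjoint. One of them, centered at $\theta$ say, contains no point of $R'$. Among the other points of $R\cup R'$, at most $2(k-1)\le2r$ are closer to $\theta$ than $\rho/2$, and none is closer than $\delta/2$.

On the event of Lemma 1, and when all regimes are active, it follows that

$$\min_{|R'|\le M}D_{T,1}(R')\ge c\,\delta^{4r}-Z_T .$$

By (A.1), $T^{1/2}Z_T\le2\{\log(4/\beta)\}^{1/2}$ with probability at least $1-\beta/2$. Taking $\delta=CT^{-1/(8r)}$ with $C$ large makes $W_T(M,1)>1$. ∎

**Lemma B.5.** *For each $k\ge2$ there is a function*

$$F=\sum_{j=1}^ka_je_{\omega_j}=\lambda^{2k-2}+O(\lambda^{2k-1})$$

*with distinct $\omega_j$ and nonzero $a_j$, such that exactly $\lfloor k/2\rfloor$ of the $a_j$ are positive and terms of equal sign have distinct means $\mu_j$.*

*Proof.* For $k=2$ take $1-e^{-\lambda^2}$.

Given $F$ with $k$ terms, multiply it by a suitable $e^{\mu\lambda}$ so that $F=\lambda^{2k-2}+O(\lambda^{2k})$. By Lemma B.1(b), the functions $e_{\omega_j}$ and $\lambda e_{\omega_j}$ are linearly independent modulo $\lambda^{2k}$. The map from $(a_j,\mu_j)_{j\le k}$ to the first $2k$ Taylor coefficients is therefore a local diffeomorphism.

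Let $\mathrm{He}_l$ be the Hermite polynomials, so that $e^{\xi\lambda-\lambda^2/2}=\sum_l\mathrm{He}_l(\xi)\lambda^l/l!$. Let $\xi$ be the largest zero of $\mathrm{He}_{2k-1}$ if $k$ is even, and the second largest if $k$ is odd. Then $\xi>0$. By interlacing, $\mathrm{He}_{2k-2}(\xi)$ has sign $(-1)^k$. The recurrence relation gives $\mathrm{He}_{2k}(\xi)=-(2k-1)\mathrm{He}_{2k-2}(\xi)$. Put

$$G_\tau(\lambda)=\frac{(2k-2)!}{\tau^{2k-2}\,\mathrm{He}_{2k-2}(\xi)}\,e^{\tau\xi\lambda-\tau^2\lambda^2/2}.$$

As $\tau\to\infty$, the first $2k$ coefficients of $G_\tau$ converge to those of $F$. Its coefficient of $\lambda^{2k}$ is $-\tau^2/(2k)$. For large $\tau$, a small perturbation $\tilde F$ of $F$ matches the first $2k$ coefficients of $G_\tau$ exactly, and then

$$\tilde F-G_\tau=\{\tau^2/(2k)+O(1)\}\lambda^{2k}+O(\lambda^{2k+1}).$$

The new term is negative for even $k$ and positive for odd $k$. Its mean $\tau\xi$ exceeds all the others. Dividing by the positive leading coefficient completes the induction. ∎

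**Proof of Theorem 4(ii).** Take $k=2r+1$ in Lemma B.5. Since $F(0)=0$, the positive and negative coefficients have equal total mass, which we normalize to one. Assign to term $j$ the distribution $N(\tau\mu_j,1+\tau^2v_j)$. For small $\tau$, the positive terms define a mixture density $g_0^\tau$ with $r$ components, and the negative terms define a mixture density $g_1^\tau$ with $r+1$ components. The means of the latter are at least $c\tau$ apart.

The moment generating function of $g_0^\tau-g_1^\tau$ is proportional to $e^{\lambda^2/2}F(\tau\lambda)$. The derivatives of $g_0^\tau-g_1^\tau$ in $\tau$ of order less than $4r$ therefore vanish at $\tau=0$. Taylor's theorem and Gaussian tail bounds give, for small $\tau$,

$$|g_0^\tau(y)-g_1^\tau(y)|\le C\tau^{4r}e^{-0.4y^2},\qquad g_0^\tau(y)\ge c\,e^{-0.6y^2}.$$

Hence the $\chi^2$ divergence is at most $C\tau^{8r}$.

If $r<M$, halve both mixtures and add to each the components $N(i/M,1)$, $i=1,\dots,M-r$, with equal weights. The divergence bound is preserved, and the added components form single clusters at distance at least $\rho$ from the rest.

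Use the two mixtures as i.i.d. models with $\mathbf y_0=0$. By Pinsker's inequality, the total variation distance between the two samples is at most $(CT\tau^{8r})^{1/2}$. This is at most $\beta$ when $\tau$ is a small multiple of $T^{-1/(8r)}$.

The weights are fixed and positive, and $P(\|\mathbf y_t\|\le L)$ is bounded away from zero. As $\mathbf y_t$ is $p$-dependent, Chebyshev's inequality shows that all regimes are active with probability tending to one when $\epsilon$ is small. ∎

## C Details for the LMAR example

**Proof of Theorem 5.** Put $n=p+1$, and let $T$ be so large that $N_T\ge n$. We work on the intersection of three events:

- the event of Lemma 1;
- the event of Lemma B.3(b) for the family $\{Q_h\}$ defined below;
- the event that the norms in (A.1), for block lengths $1$ and $n$ and with $\mathcal G_t=\mathcal F_t$, are at most $C_1T^{-1/2}$.

For large $C_1$ and $T$, this intersection has probability at least $1-\beta$. Suppose that both regimes are active and that $W_T(2,N_T)\le1$, with minimizer $R'$.

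*Locating the fitted regimes.* We have $D_{T,1}(R')+Z_T=O(T^{-1/2})$. The first bound of Lemma 1 places a point of $R'$ within $o(1)$ of each $\theta_j$. Thus $R'=\{\theta_1',\theta_2'\}$, and the second bound gives

$$\|\theta_j'-\theta_j\|=O(T^{-1/2}),\qquad j=1,2.\tag{C.1}$$

*A direction outside the exogenous mixtures.* Let $F^b(u\mid\mathbf y)$ be the density of $u=(y_1,\dots,y_n)$ given $\mathbf y_0=\mathbf y$ under (3). Let $\bar\alpha=(1+e^{-a_0})^{-1}$, and let $\pi(\sigma)$ be the probability of the path $\sigma$ when $b=0$. Then $F^0=\sum_\sigma\pi(\sigma)F_\sigma$. The derivative of $F^b$ at $b=0$ in a unit direction $h$ is

$$\dot F_h=\sum_\sigma\pi(\sigma)\Bigl[\sum_{t=1}^n\{\mathbf 1(\sigma_t=\theta_1)-\bar\alpha\}\,h'\mathbf y_{t-1}\Bigr]F_\sigma .$$

For two paths that differ only at date $n$, the brackets differ by $\pm h'\mathbf y_p$, which is a nonconstant function of $u$. By Step 1 of the proof of Theorem 3(i), the $F_\sigma$ are linearly independent over the polynomials in $u$ for almost every $\mathbf y$. For such $\mathbf y$, the function $\dot F_h$ lies outside their real linear span.

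*The test function.* Apply formula (B.3) in $L^2(du)$, with $\dot F_h$ in place of $m_1$ and the $F_\sigma$, $\sigma\in R^n$, as the columns of $V$. Multiply the result by a smooth, nonnegative, compactly supported function of $\mathbf y$ that equals one for $\|\mathbf y\|\le L$. This gives a Schwartz function $g_h(\mathbf y,u)$, linear in $h$, such that

$$K_\sigma g_h\equiv0\ \ (\sigma\in R^n),\qquad Q_h(\mathbf y):=\int g_h\dot F_h\,du\ge0 .$$

The function $Q_h(\mathbf y)$ is continuous in $(h,\mathbf y)$ and is positive for almost every $\|\mathbf y\|\le L$. Lemma B.3(b) therefore applies to $\{Q_h:\|h\|=1\}$. Together with activity, it gives

$$T^{-1}\sum_{t=1}^{T-n+1}Q_h(\mathbf y_{t-1})\ge c .$$

Take $h=b/\|b\|$. By Taylor's theorem, uniformly in $\mathbf y$,

$$\int g_hF^b\,du=\|b\|\,Q_h(\mathbf y)+O(\|b\|^2).$$

By (C.1), $K_{\sigma'}g_h=O(T^{-1/2})$ for every path $\sigma'$ in $R'$, again uniformly in $\mathbf y$. Inserting $g_h$ in (4) and using the bound on the norm in (A.1), we obtain

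$$D_{T,n}(R')\ge c_2\|b\|-C_2\|b\|^2-C_2T^{-1/2}.$$

The right side exceeds $\varrho_nT^{-1/2}$ when $CT^{-1/2}\le\|b\|\le c$, with $C$ large and $c$ small. This contradicts $W_T(2,N_T)\le1$ and proves the first assertion.

For the second assertion, the Kullback–Leibler divergence between two Bernoulli laws whose log odds differ by $d$ is at most $d^2/8$. The chain rule and the data processing inequality then bound the divergence between the sample laws with slopes $0$ and $b$ by

$$\tfrac18\sum_{t=1}^TE_0(b'\mathbf y_{t-1})^2=O(T\|b\|^2).$$

This tends to zero when $b=o(T^{-1/2})$, and the model with $b=0$ satisfies $H_2^{\mathrm{ex}}$. ∎
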